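# Sharp Fréchet Differentiability and a Globally Lipschitz Gradient for Estimating the Total Heat Exchange Factor of a One-Dimensional Slab with Data of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The total heat exchange factor $w(t)\ge0$ of a reheating furnace is commonly estimated by minimizing the misfit $J(w)$ of the center temperature of a slab. This paper determines the first-order smoothness of $J$ for the one-dimensional quasilinear model with a radiation boundary condition. The material parameters are positive $C^{1,1}$ functions of temperature, the furnace and initial temperatures have bounded variation and are bounded away from zero, and the measurement is in $L^2$. Firstly, a kernel bound independent of $w$ is derived for the linearized equation. Secondly, $J$ is shown to be continuously Fréchet differentiable on the whole nonnegative cone of $L^q$ for every $q>1$. Its gradient is globally Hölder continuous with exponent $2(q-1)/(2-q)$ for $q<4/3$, and globally Lipschitz continuous for $q\ge4/3$. Thirdly, wherever the gradient is nonzero, the exponents for $q\le4/3$ are shown to be optimal and Fréchet differentiability in $L^1$ is shown to fail. Finally, a projected gradient algorithm is shown to drive the stationarity residual to zero with a step length independent of the initial guess.

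**Keywords:** adjoint problem; Fréchet gradient; inverse heat conduction problem; Lipschitz continuity; quasilinear parabolic equation; total heat exchange factor

**MSC:** 35K59; 35R30; 49J50

## 1. Introduction

In online models of reheating furnaces, the radiation reaching a slab is described by one time-dependent coefficient, the total heat exchange factor $w$. It is recovered from thermocouple records by solving an inverse heat conduction problem (IHCP), usually with an adjoint-based gradient method [1]. The analysis of such a method rests on the differentiability of the cost functional $J$ and the continuity of its gradient.

Earlier work on these properties falls into two groups. The first comes from inverse problems. Hasanov [2] used weak solutions of the adjoint problem to obtain a Lipschitz gradient for a linear source problem. Rösch [3] proved differentiability with respect to a nonlinear heat transfer law, and Hào et al. [4] gave a gradient formula for identifying such laws. Rothermel and Schuster [5] studied enthalpy-dependent boundary fluxes in a quasilinear model of steel cooling.

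The closest work in this group is that of Yang et al. [6], who considered the present model. Their Theorem 1 and Lemma 3 state that $J$ is Fréchet differentiable and has a Lipschitz gradient in the $L^2$ norm. Their constant involves $\min w$ and extrema of the adjoint state, and it requires $\min w>0$. Their derivation also treats the temperature increment as the solution of a linear problem with frozen diffusivity. It therefore omits the nonlinear remainders and, for variable diffusivity, one term of the adjoint equation.

The second group comes from optimal control. Casas and Chrysafinos [7] and Bonifacius and Neitzel [8] treated quasilinear equations with controls entering additively. Casas and Mateos [9] treated a Robin coefficient in a semilinear equation in dimension $n=2,3$, and obtained $C^2$ dependence in $L^q$ for $q>n+1$, with local constants. Their proof needs the linearized state to be bounded, which in one dimension means $q>2$. So even $L^2$ is a borderline case for this approach.

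Here the whole range $q\ge1$ is treated for the quasilinear model, under assumptions (H1)–(H3) of Section 2. Put

$$\alpha(q)=\frac{2(q-1)}{2-q}\quad\text{for }1<q<\tfrac43,\qquad \alpha(q)=1\quad\text{for }q\ge\tfrac43 .$$

For every $q>1$, with $1/q+1/q'=1$, we prove that $J$ is Fréchet differentiable on the nonnegative cone of $L^q$ and that

$$\|J'(\tilde w)-J'(w)\|_{q'}\le C\|\tilde w-w\|_q^{\alpha(q)}\qquad\text{for all }w,\tilde w\ge0 .$$

The constant does not depend on $w$ or $\tilde w$. No smallness is imposed on the variation of the material parameters. Unless $J$ is constant, the thresholds $1$ and $4/3$ and the exponents between them are sharp.

The main tool is a bound for the Green function of the linearized problem. Kernel bounds for nondivergence equations with coefficients of Dini mean oscillation were obtained by Dong, Escauriaza and Kim [10], Dong, Kim and Lee [11], and Kim, Lee and Sakellaris [12], and we borrow the idea of summing mean oscillations over dyadic scales. Their constants depend on a modulus common to all points, and our a priori bounds provide no such modulus. We show instead that the radiation law keeps the dyadic sum bounded at each point, and that this is enough in one dimension.

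Section 2 formulates the problem. Section 3 derives the estimates that are uniform in $w$. Section 4 gives the gradient, its continuity and the sharpness result. Section 5 applies them to a gradient algorithm, and Section 6 concludes.

## 2. Problem Formulation

### 2.1. Mathematical Model of the Slab

Let $d$ be the half-thickness of the slab and $Q=(0,d)\times(0,t_f)$. The temperature satisfies

$$\begin{aligned}&\rho c(T)T_t=(\lambda(T)T_y)_y\ \text{ in }Q,\qquad T(\cdot,0)=T_0,\\ &T_y(0,t)=0,\qquad \lambda(T)T_y(d,t)=\sigma w(t)\,[u^4(t)-T^4(d,t)],\end{aligned}\tag{1}$$

where $\rho,\sigma>0$ are constants and $u$ is the furnace temperature. We assume throughout:

- **(H1)** $u$ and $T_0$ have bounded variation and take values in an interval $[T_*,T^*]\subset(0,\infty)$.
- **(H2)** $c$ and $\lambda$ are positive and have Lipschitz derivatives on $[T_*,T^*]$.

Jumps of $u$ between furnace zones are thus allowed. We write $\|\cdot\|_q$ for the norm of $L^q(0,t_f)$, $\langle\cdot,\cdot\rangle$ for the duality pairing, and

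$$W_q=\{w\in L^q(0,t_f):w\ge0\}.$$

Differentiability is always understood relative to this cone.

Introduce the enthalpy $e=\int_{T_*}^T\rho c\in[0,\bar e]$, with inverse $T=\Theta(e)$, and put

$$k=\frac{\lambda\circ\Theta}{\rho\,c\circ\Theta},\qquad K(e)=\int_0^ek,\qquad b=\sigma\Theta^4 .$$

Then $k,b,\Theta\in C^{1,1}$, $0<k_*\le k\le k^*$ and $b'\ge b_*>0$. Let $e_0$ and $e_u$ be the enthalpies of $T_0$ and $u$. Problem (1) becomes

$$\begin{aligned}&e_t=K(e)_{yy},\qquad e(\cdot,0)=e_0,\qquad K(e)_y(0,\cdot)=0,\\ &K(e)_y(d,\cdot)=f:=wg,\qquad g:=b(e_u)-b(e(d,\cdot)).\end{aligned}\tag{2}$$

A *weak solution* is a function $e\in L^2(0,t_f;H^1(0,d))$ with $0\le e\le\bar e$ such that

$$\iint_Q\big(k(e)e_y\varphi_y-e\varphi_t\big)=\int_0^{t_f}f\varphi(d,\cdot)+\int_0^de_0\varphi(\cdot,0)$$

for all $\varphi\in C^1(\bar Q)$ vanishing at $t=t_f$.

We call the data *smooth* if $k,b,e_u,e_0,w$ are $C^\infty$, $e_0$ is constant near each endpoint, $w>0$ on $(0,t_f]$, and $w$ vanishes to infinite order at $0$. All compatibility conditions then hold, and (2) has a solution in $C^\infty(\bar Q)$ by the classical theory [13, Ch. V, §7 and Ch. IV, §5]. It takes values in $[0,\bar e]$: extend $k$ positively and $b$ increasingly, and test with $(e-\bar e)_+$ and $(-e)_+$.

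General data are approximated by smooth data as follows. Mollification gives $k_n\to k$ and $b_n\to b$ in $C^1$ with bounded $C^{1,1}$ norms. It also gives $e_{u,n}\to e_u$ and $e_{0,n}\to e_0$ in $L^1$, with values in $[0,\bar e]$ and uniformly bounded variation; here $e_0$ is first made constant near the endpoints. Finally, we set

$$w_n=\zeta_n\,(\varrho_n*w+1/n).\tag{3}$$

In (3), $\varrho_n$ is a nonnegative mollifier, $w$ is extended by zero, and $\zeta_n\le1$ is smooth, positive for $t>0$, flat at $0$ and equal to $1$ for $t\ge1/n$.

**Lemma 1.** *For every $w\in W_1$, problem (2) has exactly one weak solution. The smooth approximations satisfy $e_n\to e$ in $L^2(0,t_f;H^1(0,d))$ and $f_n\to f$ in $L^1(0,t_f)$.*

The proof is given in Appendix A.

### 2.2. Inverse Heat Conduction Problem

The measured center temperature is assumed to satisfy

- **(H3)** $T_m\in L^2(0,t_f)$.

The IHCP consists in minimizing

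$$J(w)=\int_0^{t_f}\big(T(0,t;w)-T_m(t)\big)^2dt\tag{4}$$

over $w\ge0$. In [6], an affine function of the enthalpy appears in place of $T=\Theta(e)$. The proofs below cover that choice too, since they use only that the observed quantity is a $C^{1,1}$ function of $e$.

The letter $C$ denotes constants depending only on $d,t_f,\bar e,k_*,b_*$, on bounds for the $C^{1,1}$ norms and total variations above, and, where relevant, on $q$ and $\|T_m\|_2$. **No such constant depends on $w$ or on the approximation index $n$.**

## 3. Estimates Independent of the Heat Exchange Factor

In this section the data are smooth and $A=k(e)$. Functions of $y$ are extended to $\mathbb R$ as even $2d$-periodic functions.

We use two classical results for $U_t=(AU_y)_y$ on $\mathbb R$, with constants depending only on $k_*$ and $k^*$. By Aronson [14], the fundamental solution is bounded above and below by expressions of the form $C_1(t-s)^{-1/2}\exp(-C_2|x-y|^2/(t-s))$. By Nash [15], there is $\nu\in(0,1)$ such that every solution with $|U|\le M$ on $\mathbb R\times(t-R^2,t]$ satisfies there

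$$|U(y,\tau)-U(x,t)|\le CM\Big(\frac{|y-x|+\sqrt{t-\tau}}{R}\Big)^{\nu}.\tag{5}$$

Let $N(x,t;y,s)$ be the Neumann kernel on $(0,d)$. It has integral one in each space variable, and the method of images gives

$$0\le N\le C(t-s)^{-1/2},\qquad N(d,t;d,s)\ge C^{-1}(t-s)^{-1/2}.\tag{6}$$

### 3.1. Bounds for the Heat Flux and the Enthalpy

**Lemma 2.** *For all $t\le t_f$ and all intervals $I\subset(0,t_f)$,*

$$\int_0^t\frac{|f(s)|}{\sqrt{t-s}}\,ds\le C,\qquad \int_I|f|\le C|I|^{1/2},\tag{7}$$

$$\int_0^d|e_y(y,t)|\,dy\le C,\qquad \int_I\int_0^de_y^2\le C|I|^{1/2}.\tag{8}$$

**Proof.** Let $\eta_\varepsilon(z)=\sqrt{\varepsilon^2+z^2}$ and $V=\eta_\varepsilon(e-e_u)$. By convexity, $V_t-(AV_y)_y\le|e_u'|$. The flux $AV_y$ vanishes at $y=0$ and equals $\eta_\varepsilon'(e-e_u)f$ at $y=d$. Hence

$$0\le V(d,t)\le\bar e+\varepsilon+\int_0^t|e_u'|+\int_0^tN(d,t;d,s)\,\eta_\varepsilon'\big(e(d,s)-e_u(s)\big)f(s)\,ds .$$

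The sign of $f$ is opposite to that of $e(d,\cdot)-e_u$, so $\eta_\varepsilon'f\to-|f|$ as $\varepsilon\to0$. The lower bound in (6) now gives the first estimate in (7). The second follows by taking $t$ to be the right endpoint of $I$.

Next, $v=K(e)_y$ solves $v_t=(Av_y)_y$ with $v(0,\cdot)=0$ and $v(d,\cdot)=f$, and $Av_y=K(e)_t$. Multiplying by $\eta_\varepsilon'(v)$, integrating and letting $\varepsilon\to0$, we obtain

$$\int_0^d|v(y,t)|\,dy\le\int_0^d|v(y,0)|\,dy+\int_0^t\operatorname{sgn}(f)\,K(e)_t(d,s)\,ds .$$

Put $z=K(e_u)-K(e(d,\cdot))$. Since $w>0$, we have $\operatorname{sgn}f=\operatorname{sgn}z$. The last integrand is therefore at most $k^*|e_u'|-|z|'$ almost everywhere. This proves the first estimate in (8).

Finally, let $I=(s,s+\tau)$ and $F(y)=\int_Iv(y,t)\,dt$. Then $F'=e(\cdot,s+\tau)-e(\cdot,s)$, and the bound just proved gives $\|F\|_{L^1}\le C\tau$ and $\|F''\|_{L^1}\le C$. By the interpolation inequality on $(0,d)$,

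$$\|F'\|_{L^1}\le C\big(\tau^{1/2}\|F''\|_{L^1}+\tau^{-1/2}\|F\|_{L^1}\big)\le C\tau^{1/2}.$$

Testing (2) with $e$ on $I$ yields

$$k_*\int_I\int_0^de_y^2\le\bar e\int_I|f|+\bar e\,\|F'\|_{L^1}\le C\tau^{1/2}.\qquad\square$$

### 3.2. Mean Oscillation over Dyadic Scales

Given $x\in[0,d]$ and $0\le s<t\le t_f$, define for $j\ge0$

$$\ell_j=2^{-j}\sqrt{t-s},\quad s_j=t-\ell_j^2,\quad I_j=(s_j,s_{j+1}),\quad \omega_j(y)=\exp\Big(-\sqrt{1+(y-x)^2/\ell_j^2}\Big).$$

Note that $|\omega_j'|\le\omega_j/\ell_j$ and $|\omega_j''|\le\omega_j/\ell_j^2$. Put

$$o_j(U)=\min_{a\in\mathbb R}\Big(\ell_j^{-3}\int_{I_j}\int_{\mathbb R}|U-a|^2\omega_j^2\Big)^{1/2},\qquad [U]=\sup_{x,s,t}\sum_{j\ge0}o_j(U).$$

Each $o_j$ is a seminorm, and the minimum is attained at a weighted mean of $U$.

**Lemma 3.** *The solution of (2) satisfies $[e]\le C$.*

**Proof.** For times up to $t$ we have

$$e=U^{\rm in}+\int_0^tf(s')\,U^{s'}ds' .$$

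Here $U^{\rm in}$ solves $U_t=(AU_y)_y$ with zero flux and initial value $e_0$, while $U^{s'}(y,\tau)=N(y,\tau;d,s')$ for $\tau>s'$ and is zero otherwise. By (5), $o_j(U^{\rm in})\le C(\ell_j/\sqrt t)^\nu\le C2^{-j\nu}$.

Fix $s'$ and put $\delta=t-s'$. By (6) and the unit mass of $N$,

$$\int_{\mathbb R}U^{s'}(y,\tau)^2\omega_j^2\,dy\le C(\tau-s')^{-1/2}\qquad(\tau>s').$$

Hence $o_j(U^{s'})\le C\ell_j^{-3/2}\delta^{1/4}$. We use this when $\ell_j^2\ge\delta/2$. When $\ell_j^2<\delta/2$, we apply (5) with $R^2=\delta/2$ and $M=C\delta^{-1/2}$, which gives $o_j(U^{s'})\le C\delta^{-1/2}(\ell_j/\sqrt\delta)^\nu$.

Summing the two geometric series yields $\sum_jo_j(U^{s'})\le C(t-s')^{-1/2}$. Minkowski's inequality and (7) finish the proof. $\square$

### 3.3. The Green Function of the Linearized Problem

Let $B\in C^\infty(\bar Q)$ satisfy $k_*\le B\le k^*$, and let $\kappa(t)\ge0$ be smooth. Consider

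$$E_t=(BE)_{yy}+\phi,\qquad (BE)_y(0,\cdot)=0,\qquad \big((BE)_y+\kappa E\big)(d,\cdot)=\psi .\tag{9}$$

Since the coefficients are smooth, (9) has a Green function $G\ge0$ that is continuous up to the boundary for $s<t$. The solution with zero initial value is

$$E(x,t)=\int_0^tG(x,t;d,s)\psi(s)\,ds+\int_0^t\!\!\int_0^dG(x,t;y,s)\phi(y,s)\,dy\,ds .$$

**Lemma 4.** *With $C$ depending only on $k_*,k^*,d,t_f$,*

$$G(x,t;y,s)\le\frac{C\exp(C[B])}{\sqrt{t-s}}\exp\Big(-\frac{|x-y|}{\sqrt{t-s}}\Big).\tag{10}$$

**Proof.** By the comparison principle we may take $\kappa=0$. Let $E\ge0$ solve the homogeneous problem on $[s,t]$, with $0\le E(\cdot,s)\in C_c^\infty(0,d)$. Its extension solves $E_\tau=(BE)_{yy}$ on $\mathbb R$. Unmarked space integrals in this proof are over $\mathbb R$.

*Step 1: weighted mass.* Put $m_j=\ell_j^{-1}\int E(\cdot,s_j)\omega_j$. Since

$$\frac{d}{d\tau}\int E\omega_j=\int BE\omega_j''\le k^*\ell_j^{-2}\int E\omega_j,$$

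we have

$$\int E(\cdot,\tau)\omega_j\le C\ell_jm_j\qquad(s_j\le\tau\le t).\tag{11}$$

*Step 2: the mass controls the square integral.* This is a localized form of the usual $H^{-1}$ estimate. Let $H(z)=\frac{\ell_j}2\exp(-|z|/\ell_j)$, so that $H''=\ell_j^{-2}H-\delta_0$. Put $Z=H*(\omega_jE)$ and $P(\tau)=\int\omega_jEZ$. By (11), on $I_j$,

$$0\le Z\le C\ell_j^2m_j,\qquad|Z_y|\le C\ell_jm_j,\qquad0\le P\le C\ell_j^3m_j^2 .$$

As $Z_{yy}=\ell_j^{-2}Z-\omega_jE$, it follows that $(\omega_jZ)_{yy}\le-\omega_j^2E+Cm_j\omega_j$. Therefore

$$P'=2\int BE\,(\omega_jZ)_{yy}\le-2k_*\int\omega_j^2E^2+C\ell_jm_j^2 .$$

Integration over $I_j$ gives

$$\int_{I_j}\int\omega_j^2E^2\le C\ell_j^3m_j^2 .\tag{12}$$

*Step 3: Gaussian averages.* Let $B_j\in[k_*,k^*]$ be the minimizing constant in $o_j(B)$, and let $\bar B(\tau)=B_j$ on $I_j$. Put

$$a(\tau)=\int_\tau^t\bar B,\qquad \gamma(y,\tau)=\frac1{\sqrt{4\pi a}}\exp\Big(-\frac{(y-x)^2}{4a}\Big),\qquad z_j=\int(E\gamma)(\cdot,s_j).$$

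Then $\gamma_\tau+\bar B\gamma_{yy}=0$, $z_0\le Cm_0$ and $z_j\to E(x,t)$. On $I_j$, the function $a$ is comparable to $\ell_j^2$, so $|\gamma_{yy}|\le C\ell_j^{-3}\omega_j^2$. By the Cauchy–Schwarz inequality and (12),

$$z_{j+1}-z_j=\int_{I_j}\int(B-B_j)E\gamma_{yy}\le C_1\,o_j(B)\,m_j .\tag{13}$$

*Step 4: iteration.* The ratio $\omega_j/\omega_{j-1}$ tends to zero as $|y-x|/\ell_j\to\infty$. Hence, for each $\varepsilon>0$,

$$\omega_j\le C_\varepsilon\,\ell_j\gamma(\cdot,s_j)+\varepsilon\,\omega_{j-1}.$$

Integrate this against $E(\cdot,s_j)$, use (11) with index $j-1$, and fix $\varepsilon$ small. We obtain, with some $C_2\ge1$,

$$m_j\le C_2z_j+\tfrac12m_{j-1}\qquad(j\ge1).\tag{14}$$

Let $M_j=m_0+z_0+C_1\sum_{i<j}o_i(B)m_i$. This sequence is nondecreasing, and $z_j\le M_j$ by (13). Induction in (14) gives $m_j\le2C_2M_j$. Thus $M_{j+1}\le(1+2C_1C_2\,o_j(B))M_j$, and

$$E(x,t)\le\sup_jM_j\le C\exp(C[B])\,m_0 .$$

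The reflected images of a point $y\in[0,d]$ lie at distance at least $|x-y|$ from $x$ and form two progressions of step $2d$. Hence

$$m_0\le C\ell_0^{-1}\int_0^d\exp(-|x-y|/\ell_0)\,E(y,s)\,dy .$$

Since $E(\cdot,s)$ was arbitrary, (10) follows. $\square$

Let $\tilde w=w+h$ be a second smooth factor, with corresponding $\tilde e,\tilde f,\tilde g$, and put $D=\tilde e-e$.

**Lemma 5.** *The increment satisfies*

$$|D(y,t)|\le C\min\Big\{1,\int_0^t\frac{|h(s)|}{\sqrt{t-s}}\,ds\Big\}\quad\text{in }Q,\tag{15}$$

$$|D(y,t)|\le C\min\{1,\|h\|_1\}\quad\text{for }y\le d/2.\tag{16}$$

**Proof.** The function $D$ solves (9) exactly, with zero initial value, $\phi=0$ and

$$B=\int_0^1k(e+\xi D)\,d\xi,\qquad\kappa=w\int_0^1b'(e+\xi D)\big|_{y=d}\,d\xi\ge b_*w,\qquad\psi=h\tilde g .\tag{17}$$

As $B$ is a Lipschitz function of $(e,\tilde e)$, Lemma 3 gives $[B]\le C([e]+[\tilde e])\le C$. Now apply (10), together with $|\tilde g|\le C$ and $|D|\le\bar e$. For (16), note that the right side of (10) is bounded when $|x-y|\ge d/4$. $\square$

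## 4. The Fréchet Gradient

Write $\mathcal Ih(t)=\int_0^{t_f}|t-s|^{-1/2}|h(s)|\,ds$. We use the trace inequality of D. R. Adams [16, Theorem 7.2.2] in the following form. If $1<q<2$, $q<\beta<\infty$, and a measure $\mu$ on $\mathbb R$ satisfies $\mu(I)\le M|I|^{\beta(1/q-1/2)}$ for all intervals $I$, then $\int(\mathcal Ih)^\beta d\mu\le C(q,\beta)M\|h\|_q^\beta$.

For smooth data, define on $(0,t_f)$ the measure

$$d\mu=\Big(1+\int_0^de_y^2\,dy\Big)dt .$$

By (8), $\mu(I)\le C|I|^{1/2}$. Adams' inequality and the Hardy–Littlewood–Sobolev inequality thus give

$$\int(\mathcal Ih)^\beta d\mu\le C\|h\|_q^\beta,\qquad\|\mathcal Ih\|_{2\beta}\le C\|h\|_q,\qquad\text{where }\beta=\frac q{2-q},\quad1<q\le\frac43 .\tag{18}$$

Note that $\beta=1+\alpha(q)\le2$.

### 4.1. The Adjoint Problem and Its Weak Solution

Let $w\in W_1$. From now on, $A=k(e)$ and $\kappa=w\,b'(e(d,\cdot))$. For $r\in L^2(0,t_f)$ consider

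$$p_t+Ap_{yy}=0,\qquad p(\cdot,t_f)=0,\qquad-Ap_y(0,\cdot)=r,\qquad(Ap_y+\kappa p)(d,\cdot)=0 .\tag{19}$$

A *weak solution* is a function $p\in L^2(0,t_f;H^1(0,d))$ with $p(d,\cdot)\in L^\infty$ such that

$$\iint_Q\big(p\varphi_t+p_y(A\varphi)_y\big)+\int_0^{t_f}\kappa\,(p\varphi)(d,\cdot)=\int_0^{t_f}r\varphi(0,\cdot)\tag{20}$$

for all $\varphi\in C^1(\bar Q)$ vanishing at $t=0$.

**Lemma 6.** *Problem (19) has exactly one weak solution, and*

$$\|p\|_{L^2(0,t_f;H^1)}+\operatorname*{ess\,sup}_{y\ge d/4}|p|\le C\|r\|_2 .\tag{21}$$

*If $r_n\in C_c^\infty(0,t_f)$ and $r_n\to r$ in $L^2$, then the classical solutions $p_n$ for the smooth approximations satisfy $p_n(d,\cdot)\to p(d,\cdot)$ weak-star in $L^\infty$.*

**Proof.** First let the data be smooth and $r\in C_c^\infty(0,t_f)$. Problem (19) is the adjoint of (9) with $B=A$, so

$$p(y,s)=\int_s^{t_f}G(0,t;y,s)\,r(t)\,dt .$$

Lemmas 3 and 4 give $|p|\le C\,\mathcal Ir$ in $Q$, and $|p|\le C\|r\|_1$ for $y\ge d/4$. Testing (19) with $p$ gives

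$$\iint_QAp_y^2\le\int_0^{t_f}rp(0,\cdot)-\iint_QA_y\,p\,p_y .$$

By Young's inequality and (18) with $q=4/3$,

$$\iint_Q(p^2+p_y^2)\le C\|r\|_{4/3}\|\mathcal Ir\|_4+C\int(\mathcal Ir)^2d\mu\le C\|r\|_{4/3}^2 .$$

This proves (21) in the smooth case.

For general data, Lemma 1 gives $A_n\to A$ in $L^2(0,t_f;H^1)$ and $\kappa_n\to\kappa$ in $L^1$. Hence every weak limit point of $(p_n)$ satisfies (20) and (21). It remains to prove uniqueness, which also gives convergence of the whole sequence.

Let $p$ be a weak solution with $r=0$, and let $\phi\in C_c^\infty(Q)$. Let $E_n$ solve (9) with coefficients $A_n,\kappa_n$, with $\psi=0$ and zero initial value. By (10), $E_n$ is uniformly bounded. Testing its equation with $E_n$, and using the $L^2$ bound for $A_{n,y}$, shows that $E_{n,y}$ is bounded in $L^2(Q)$. Now take $\varphi=E_n$ in (20) and substitute the equation for $E_n$:

$$\iint_Qp\phi=\iint_Qp_y\big((A_n-A)E_n\big)_y+\int_0^{t_f}(\kappa_n-\kappa)(pE_n)(d,\cdot).$$

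Both $(A_n-A)p_y$ and $(A_n-A)_y$ tend to zero in $L^2(Q)$, so the right side tends to zero. Thus $p=0$. $\square$

### 4.2. Fréchet Gradient of the Cost Functional

In the next two lemmas, the data and the factors $w$ and $\tilde w=w+h$ are smooth, $1<q\le4/3$, and $p$ solves (19) with $r\in C_c^\infty(0,t_f)$. We abbreviate

$$X=\|h\|_q^\beta,\qquad\Xi=K(\tilde e)-K(e),\qquad Y=|D_y|+|D|(1+|e_y|).$$

Then $D_t=\Xi_{yy}$ and

$$\Xi_y=k(\tilde e)D_y+(k(\tilde e)-k(e))e_y,\qquad|\Xi_y|\le CY.\tag{22}$$

**Lemma 7.** *The following estimates hold:*

$$\iint_QY^2+\int_0^{t_f}\big(wD^2+|h||D|\big)(d,\cdot)\le CX,\tag{23}$$

$$\iint_QD^2p_y^2\le CX\|r\|_2^2 .\tag{24}$$

**Proof.** Let $\Phi=\min\{1,\mathcal Ih\}$, so that $|D|\le C\Phi$ by (15). Since $q\le4/3$, we have $\beta\le2$ and $2\beta\le q'$. Also $2\beta/q'=\beta-1$. Hence (18) gives

$$\iint_QD^2(1+e_y^2)\le C\int\Phi^2d\mu\le C\int(\mathcal Ih)^\beta d\mu\le CX,$$

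$$\int_0^{t_f}|h|\Phi\le\|h\|_q\|\Phi\|_{q'}\le\|h\|_q\|\mathcal Ih\|_{2\beta}^{2\beta/q'}\le CX .$$

Test $D_t=\Xi_{yy}$ with $D$. By (17), (22) and Young's inequality,

$$\iint_QD_y^2+\int_0^{t_f}wD^2(d,\cdot)\le C\iint_QD^2e_y^2+C\int_0^{t_f}|h|\Phi\le CX .$$

This proves (23).

For (24), assume $\|r\|_2=1$. By (16) and (21), the region $y\le d/2$ contributes at most $C\min\{1,\|h\|_1\}^2\le CX$.

Let $\chi(y)$ be smooth, with $0\le\chi\le1$, $\chi=0$ on $[0,d/4]$ and $\chi=1$ on $[d/2,d]$. Multiply the identity

$$2Ap_y^2=(p^2)_t+A(p^2)_{yy}$$

by $\chi^2D^2/2$ and integrate by parts. Using $D(\cdot,0)=0$, $p(\cdot,t_f)=0$ and $D_t=\Xi_{yy}$, we obtain

$$\iint_QA\chi^2D^2p_y^2=\iint_Q(\chi^2p^2D)_y\,\Xi_y-\iint_Q(A\chi^2D^2)_y\,p\,p_y-\int_0^{t_f}\Big(p^2D(\tilde f-f)+\kappa p^2D^2\Big)(d,\cdot).$$

On the support of $\chi$ we have $|p|\le C$ by (21). Therefore

$$|(\chi^2p^2D)_y|\le C(Y+\chi|Dp_y|),\qquad|(A\chi^2D^2)_y|\le C\chi|D|Y .$$

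At $y=d$ we have $|D(\tilde f-f)|\le C(|h||D|+wD^2)$. With (22) and (23), it follows that

$$\iint_Q\chi^2D^2p_y^2\le CX+C\iint_QY\chi|Dp_y| .$$

Young's inequality and (23) complete the proof. $\square$

**Lemma 8.** *The increment at the center satisfies*

$$\Big|\int_0^{t_f}rD(0,\cdot)-\int_0^{t_f}h\,g\,p(d,\cdot)\Big|\le C\|r\|_2\|h\|_q^\beta .\tag{25}$$

**Proof.** Put $S=\Xi-AD$. The equations and boundary conditions for $D$ and $p$ give

$$\frac{d}{dt}\int_0^dDp=\int_0^d(\Xi_{yy}p-ADp_{yy})=\big((\tilde f-f+\kappa D)p\big)(d,t)-rD(0,t)-\int_0^dS_yp_y .$$

The left side integrates to zero over $(0,t_f)$. At $y=d$,

$$\tilde f-f+\kappa D-hg=-h\big(b(\tilde e)-b(e)\big)-w\big(b(\tilde e)-b(e)-b'(e)D\big),$$

which is bounded in modulus by $C(|h||D|+wD^2)$. In $Q$,

$$S_y=\big(k(\tilde e)-k(e)\big)D_y+\big(k(\tilde e)-k(e)-k'(e)D\big)e_y,$$

so $|S_y|\le C|D|Y$. The left side of (25) is therefore at most

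$$C\|p(d,\cdot)\|_\infty\int_0^{t_f}\big(|h||D|+wD^2\big)(d,\cdot)+C\|Y\|_{L^2(Q)}\|Dp_y\|_{L^2(Q)} .$$

Now apply (21) and Lemma 7. $\square$

Choose $r=2\big(T(0,\cdot)-T_m\big)\Theta'(e(0,\cdot))$. In the physical variables, (19) then reads

$$\begin{aligned}&\rho c(T)p_t+\lambda(T)p_{yy}=0,\qquad p(\cdot,t_f)=0,\\ &-\lambda(T)p_y(0,t)=2\big(T(0,t)-T_m(t)\big),\qquad\big(\lambda(T)p_y+4\sigma wT^3p\big)(d,t)=0 .\end{aligned}\tag{26}$$

**Theorem 1.** *Assume (H1)–(H3). For $w\in W_1$, let $p$ be the weak solution of (26), in the sense of (20), and put*

$$J'(w)=\sigma\,[u^4-T^4(d,\cdot)]\,p(d,\cdot).\tag{27}$$

*Then $\|J'(w)\|_\infty\le C$. For every $1<q\le\infty$ there is a constant $\Lambda_q>0$, independent of $w$ and $\tilde w$, such that*

$$|J(\tilde w)-J(w)-\langle J'(w),\tilde w-w\rangle|\le\Lambda_q\|\tilde w-w\|_q^{1+\alpha(q)}\tag{28}$$

*for all $w,\tilde w\in W_1$ with $\tilde w-w\in L^q$. In particular, $J$ is Fréchet differentiable at every point of $W_q$, with gradient (27).*

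**Proof.** We have $J'(w)=g\,p(d,\cdot)$ and $\|r\|_2\le C$, so the first claim follows from (21). The case $q>4/3$ of (28) follows from the case $q=4/3$ by Hölder's inequality.

Let $q\le4/3$ and $h=\tilde w-w$. Approximate both factors by (3). Then $h_n=\zeta_n(\varrho_n*h)$ satisfies $\|h_n\|_q\le\|h\|_q$. By Lemma 1, $h_ng_n\to hg$ in $L^1$ and $D_n(0,\cdot)\to D(0,\cdot)$ in $L^2$. Together with Lemma 6, this extends (25) to general data and $r\in L^2$. Estimate (16) passes to the limit as well.

Expanding the square in (4) and using $\Theta\in C^{1,1}$, we find

$$\Big|J(\tilde w)-J(w)-\int_0^{t_f}rD(0,\cdot)\Big|\le C\|D(0,\cdot)\|_\infty^2\le C\min\{1,\|h\|_1\}^2\le C\|h\|_q^\beta .$$

Adding (25) proves (28). $\square$

For constant $c$ and $\lambda$, formulas (26) and (27) agree with those of [6], whose adjoint variable is $-\rho c\,p$. For variable diffusivity, the operator $(Ap_y)_y$ used there has to be replaced by $Ap_{yy}$.

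### 4.3. Hölder and Lipschitz Continuity

**Theorem 2.** *Assume (H1)–(H3) and let $1<q\le\infty$. For all $w,\tilde w\in W_1$ with $\tilde w-w\in L^q$,*

$$\|J'(\tilde w)-J'(w)\|_{q'}\le12\Lambda_q\|\tilde w-w\|_q^{\alpha(q)} .\tag{29}$$

*In particular, $J'$ is globally Lipschitz continuous from $W_{4/3}$ to $L^4$, and from $W_2$ to $L^2$.*

**Proof.** Write $R(w_1,w_2)=J(w_2)-J(w_1)-\langle J'(w_1),w_2-w_1\rangle$, and let $\delta=\|\tilde w-w\|_q>0$. For every $\phi\ge0$ with $\|\phi\|_q=\delta$,

$$\langle J'(\tilde w)-J'(w),\phi\rangle=R(w,w+\phi)-R(\tilde w,w+\phi)+R(\tilde w,w).$$

By (28), the right side is at most $6\Lambda_q\delta^{1+\alpha(q)}$ in modulus. Taking the supremum over $\phi$, we see that the positive and negative parts of $J'(\tilde w)-J'(w)$ each have $L^{q'}$ norm at most $6\Lambda_q\delta^{\alpha(q)}$. $\square$

### 4.4. Sharpness of the Exponents

By (7), the heat entering the slab during a time $\tau$ is $O(\sqrt\tau)$, however large the factor is. A linear approximation cannot reproduce this saturation.

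**Theorem 3.** *Assume (H1)–(H3), and let $w\in W_1$ satisfy $J'(w)\ne0$. There are bounded functions $h_\tau\ge0$ such that, for every $1\le q<2$, $\|h_\tau\|_q\to0$ as $\tau\to0$ and*

$$\liminf_{\tau\to0}\frac{|J(w+h_\tau)-J(w)-\langle J'(w),h_\tau\rangle|}{\|h_\tau\|_q^{\,q/(2-q)}}>0 .\tag{30}$$

*Consequently:*

1. *$J$ is not Fréchet differentiable at $w$ in the $L^1$ norm.*
2. *For $1<q\le4/3$, the exponent $\alpha(q)$ cannot be increased in (28) or (29), even for this fixed $w$ and small $\|\tilde w-w\|_q$. In particular, the gradient is not Lipschitz continuous at $w$ for $1<q<4/3$.*

**Proof.** Let $t^*\in(0,t_f)$ be a Lebesgue point of $J'(w)$ with value $\gamma\ne0$. For $M\ge1$ put $I=(t^*,t^*+\tau)$ and $h_\tau=M\tau^{-1/2}\mathbf 1_I$. Then

$$\langle J'(w),h_\tau\rangle=M\sqrt\tau\,(\gamma+o(1)),\qquad\|h_\tau\|_q^{\,q/(2-q)}=M^{q/(2-q)}\sqrt\tau .$$

Let $g_\xi$ and $f_\xi$ correspond to the factor $w+\xi h_\tau$, where $0<\xi\le1$. We have

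$$|J'(w+\xi h_\tau)|\le C|g_\xi|\le C,\qquad\xi h_\tau|g_\xi|\le|f_\xi| .$$

By (7) and Lemma 1, $\int_I|f_\xi|\le C\sqrt\tau$. Theorems 1 and 2 allow us to integrate the derivative along the segment, so

$$|J(w+h_\tau)-J(w)|\le C\sqrt\tau\int_0^1\min\{M,1/\xi\}\,d\xi=C\sqrt\tau\,(1+\log M).$$

Since $C$ is independent of $M$, we can fix $M$ with $M|\gamma|>2C(1+\log M)$. This proves (30).

An $L^1$ derivative would agree with $J'(w)$ on bounded nonnegative directions by Theorem 1, and hence would equal it. So (30) with $q=1$ proves the first assertion. For $1<q\le4/3$ we have $q/(2-q)=1+\alpha(q)$, so (30) excludes a larger exponent in (28). A larger exponent in (29) would give one in (28) by integration along segments. $\square$

By Theorem 1, each cone $W_q$ with $q>1$ contains a point with $J'(w)\neq0$, unless $J$ is constant on it. For an explicit example, take constants $T_0<u$ and $T_m>T_0$, and let $w=0$. Then $T\equiv T_0$, problem (26) has constant coefficients, and $J'(0)<0$ on $(0,t_f)$ by positivity of the heat kernel.

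## 5. A Gradient Algorithm with a Uniform Step Length

Because $\Lambda_2$ is global, the standard descent argument [17] applies without any bound on the iterates. Choose $w^0\in W_2$ and $0<\theta\le1/(2\Lambda_2)$. Given $w^i$, solve (1) and (26), evaluate (27), and set

$$w^{i+1}=\max\{0,\ w^i-\theta J'(w^i)\}.$$

The residual $\mathcal R(w)=\min\{w/\theta,J'(w)\}$ vanishes exactly when the first-order conditions $J'(w)\ge0$ and $wJ'(w)=0$ hold.

**Corollary 1.** *Assume (H1)–(H3). For every $w^0\in W_2$, the values $J(w^i)$ are nonincreasing and*

$$\sum_{i=0}^\infty\|\mathcal R(w^i)\|_2^2\le\frac{2J(w^0)}\theta .$$

**Proof.** The step $\Delta=w^{i+1}-w^i$ equals $-\theta\mathcal R(w^i)$, and $J'(w^i)\Delta\le-\Delta^2/\theta$ pointwise. By (28),

$$J(w^{i+1})\le J(w^i)-\Big(\frac1\theta-\Lambda_2\Big)\|\Delta\|_2^2\le J(w^i)-\frac\theta2\|\mathcal R(w^i)\|_2^2 .$$

Sum over $i$ and use $J\ge0$. $\square$

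The corollary concerns stationarity only. It does not assert that the iterates converge to the true factor.

## 6. Conclusions

For the one-dimensional quasilinear furnace model under (H1)–(H3), the following results have been established.

1. The cost functional is Fréchet differentiable on the whole nonnegative cone of $L^q$ for every $q>1$. Its gradient is given by (27) and the nondivergence adjoint problem (26).

2. The gradient is globally Lipschitz continuous for $q\ge4/3$, and globally Hölder continuous with exponent $2(q-1)/(2-q)$ for $1<q<4/3$. Neither an upper bound nor a positive lower bound on the factor is needed, so one step length serves for every initial guess.

3. Wherever the gradient is nonzero, the exponents for $q\le4/3$ are optimal and Fréchet differentiability fails for $q=1$.

The proofs use both the single space dimension and the bounded variation of the data. Whether the uniform estimates survive without them is left open.

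## Appendix A. Proof of Lemma 1

**Proof.** *Existence.* By (7) and (8), the smooth solutions $e_n$ are bounded in $L^2(0,t_f;H^1)$, and $\partial_te_n$ is bounded in $L^1(0,t_f;(H^1)^*)$. By the Aubin–Lions–Simon theorem [18, Corollary 4], a subsequence converges in $L^2(0,t_f;C[0,d])$ and weakly in $L^2(0,t_f;H^1)$. Along a further subsequence, $g_n\to g$ boundedly almost everywhere. Since $w_n\to w$ in $L^1$, we get $f_n\to f$ in $L^1$, and the limit $e$ is a weak solution.

*Chain rule.* Let $D$ be the difference of two weak solutions, possibly with different data. It is bounded and solves $D_t=F_y$, with $F\in L^2(Q)$, zero flux at $0$, a flux $\psi\in L^1$ at $d$, and an initial value $D_0$. For $\eta\in C^2$,

$$\int_0^d\eta(D(\cdot,t))+\int_0^t\!\!\int_0^d\eta''(D)D_yF=\int_0^d\eta(D_0)+\int_0^t\psi\,\eta'(D(d,\cdot)).\tag{A1}$$

This follows by the usual Steklov averaging in time. The $L^1$ boundary term causes no difficulty, because the averages of $\psi$ converge in $L^1$ and those of $D$ are uniformly bounded. In particular, the energy identity for the difference of two averages shows that they converge in $C([0,t];L^2)$, which identifies the initial term.

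*Uniqueness.* For two solutions $e,\tilde e$ with the same data, take $\eta=\eta_\varepsilon$ from Lemma 2. The boundary term in (A1) is nonpositive because $b$ is increasing. By the decomposition (22),

$$\eta_\varepsilon''(D)D_yF\ge-C\eta_\varepsilon''(D)|D|\,|D_y||e_y| .$$

The factor $\eta_\varepsilon''(D)|D|$ is bounded by $1$ and tends to zero pointwise, while $|D_y||e_y|$ is integrable. Letting $\varepsilon\to0$ gives $D=0$.

*Strong convergence.* Apply (A1) to $D=e_n-e$ with $\eta(z)=z^2/2$:

$$k_*\iint_QD_y^2\le\frac12\int_0^d(e_{0,n}-e_0)^2+\bar e\,\|f_n-f\|_1+\iint_Q|k_n(e_n)-k(e)|\,|e_y||D_y| .$$

By dominated convergence, $(k_n(e_n)-k(e))e_y\to0$ in $L^2(Q)$, so the right side tends to zero. By uniqueness, the whole sequence converges. $\square$
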